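\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Smoothed analysis of the fully corrective von Neumann algorithm]
{Smoothed analysis of the fully corrective von Neumann algorithm: iteration bounds nearly linear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the von Neumann algorithm in which the distance reduction step projects onto the convex hull of all columns generated so far. Suppose the $n\ge m$ columns are arbitrary points of a unit ball in $\R^m$, perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. We prove that the algorithm stops with an exact solution after $O((m+\sigma^{-2})\log^8(2n/\sigma))$ iterations in expectation. No condition number of the matrix enters, and the bound is optimal up to the logarithmic factor when $\sigma\ge m^{-1/2}$ and $n\ge2m$. With high probability, the same quantity $m+\sigma^{-2}$ takes the place of the polytope condition number in the linear rate of the fully corrective Frank--Wolfe method, up to logarithms, for all smooth strongly convex objectives at once. The main tool is a uniform bound on the number of columns exposed by a H\"older curve of directions.
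\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $A\in\R^{m\times n}$ have columns $a_1,\dots,a_n$, and let $S$ be their convex hull. By Gordan's theorem, exactly one of the systems
\begin{subequations}\label{eq:pair}
\begin{equation}\label{eq:sep}
A^Ty>0
\end{equation}
and
\begin{equation}\label{eq:hull}
Ax=0,\quad \mathbf 1^Tx=1,\quad x\ge0
\end{equation}
\end{subequations}
has a solution. The point of $S$ nearest to the origin settles both. If it is zero, its convex weights solve \eqref{eq:hull}. Otherwise it solves \eqref{eq:sep}.

The von Neumann algorithm \cite{Dan92} approaches this point greedily. It picks the column having the least inner product with the current iterate, and projects the origin onto the segment joining the two. Epelman and Freund \cite{EF00} bounded the number of iterations in terms of $1/\rho^2$, where $\rho$ measures the distance from the origin to the boundary of $S$. These bounds deteriorate as the instance nears the border between \eqref{eq:sep} and \eqref{eq:hull}.

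Pang \cite{Pan14} proposed to project onto the convex hull of more of the points generated earlier. When all of them are kept, his algorithm is the fully corrective Frank--Wolfe method \cite{Hol74,LJJ15} for the squared norm. For this version he proved, on a general compact convex set, finite convergence when the origin is an interior point, and linear convergence when $m=2$ and the origin is a boundary point. His experiments suggest that much more is true. On random matrices of size $30\times80000$ close to the border, the classical algorithm often needed over 2000 iterations, while his algorithm without aggregation needed fewer than 80. That is a small multiple of the dimension.

The known linear rates do not account for such a count. The rates of the away step and fully corrective methods on polytopes \cite{LJJ15,PRS16} depend on geometric measures such as the pyramidal width. Rademacher and Shu \cite{RS20} showed that the pyramidal width of $n$ Gaussian points, with $m$ a fixed fraction of $n$, is exponentially small with probability bounded away from zero. They pointed out that a smoothed analysis of Frank--Wolfe methods might still be possible by another route. Wolfe's method \cite{Wol76}, which discards the columns of weight zero, can take exponentially many steps \cite{DHR20}; see \cite{DM26} for lower bounds under the greedy rule.

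Smoothed analysis was introduced by Spielman and Teng \cite{ST04} for the simplex method. Blum and Dunagan \cite{BD02} analyzed the perceptron algorithm in this model by estimating $\rho$, and obtained high probability bounds that are polynomial in $n$, $m$ and $1/\sigma$. The preprint \cite{HDG26} gives a polynomial smoothed bound for the constant in a sublinear Frank--Wolfe estimate. For a shadow vertex simplex method, the bound of Bach and Huiberts \cite{BH25} has leading term $\sigma^{-1/2}m^{11/4}\log^{7/4}n$. (A pivot is cheaper than the iterations counted below, so the two counts are not directly comparable.)

Cutting plane methods \cite{Vai96} reach accuracy $\epsilon$ with about $m\log(1/\epsilon)$ oracle calls, by maintaining a carefully chosen center. We show that on perturbed data the plain greedy rule comes close to this count.

\subsection{Contributions of this paper}

We work in the usual model of smoothed analysis.

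\begin{assumption}\label{ass}
(Perturbed columns) We have $n\ge m\ge2$ and $0<\sigma\le1$. The columns $a_j$ are independent Gaussian vectors with means $\bar a_j$ and covariance $\sigma^2I$. The means are arbitrary, except that $\|\bar a_j-c\|\le1$ for some $c\in\R^m$ and all $j$. We write
\[
M:=2n/\sigma\quad\text{and}\quad \ell:=\ln M.
\]
\end{assumption}

The case $\sigma=1$ includes independent $N(c,I)$ columns with any mean $c$.

Theorem \ref{thm:finite} shows that the fully corrective von Neumann algorithm finds the nearest point exactly, and hence solves \eqref{eq:pair}, in
\[
O\big((m+\sigma^{-2})\,\ell^8\big)
\]
iterations, both in expectation and with high probability. For independent $N(c,I)$ columns this is $O(m\log^8n)$, wherever $c$ lies. If $n\ge2m$ and $\sigma\ge m^{-1/2}$, the bound is optimal up to the power of $\ell$ (Proposition \ref{prop:lower-m}).

Theorem \ref{thm:linear} concerns all objectives at once. With probability at least $1-n^{-2}$, the matrix $A$ has the following property. For every smooth strongly convex objective with condition number $\kappa$, even one chosen after $A$ is seen, the fully corrective Frank--Wolfe method reaches relative accuracy $\epsilon$ in
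\[
O\big(\kappa\,(m+\sigma^{-2})\,\ell^5\ln(2/\epsilon)\big)
\]
iterations. This applies in particular to the polytopes of \cite{RS20}. The theorem also allows the new column to be optimal only up to a constant factor. With that freedom, the term $\sigma^{-2}$ is necessary up to logarithms, already in dimension $O(\log(1/\sigma))$ (Theorem \ref{thm:lower-sigma}).

Neither proof shows that every iteration makes progress. We count columns instead. Full correction forces the search directions to follow a $\frac12$-H\"older curve, with the logarithm of the objective as time, and Theorem \ref{thm:count} shows that no such curve exposes many columns. Exact termination needs one more fact: the stored hull does not come extremely close to the origin without containing it (Proposition \ref{prop:miss}).

All bounds count outer iterations. One iteration costs a product with $A^T$ and a minimization over the stored columns. We do not bound the number of active set steps inside that minimization.

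\subsection{Notation}

Norms are Euclidean, and $O(\cdot)$ hides only absolute constants.
\begin{description}
\item[$\B$] The closed unit ball of $\R^m$.
\item[$P_F(x)$, $d(x,F)$] The projection of $x$ onto a closed convex set $F$, and the distance from $x$ to $F$.
\item[$S(C)$] The set $\conv\{a_j:j\in C\}$, for an index set $C$.
\item[$h(u)$] The number $\min_j u^Ta_j$.
\item[$\vol(V)$] The number $\det(V^TV)^{1/2}$, for a matrix $V$. It equals $1$ if $V$ has no columns.
\end{description}

\section{Algorithm}

In this section, we state the algorithm and collect the facts about it that hold for every matrix $A$. Throughout the paper, an \emph{objective} is a $\mu$-strongly convex function $f:\R^m\to\R$ with $L$-Lipschitz gradient, and $\kappa:=L/\mu$.

\begin{algorithm}\label{alg}
(Fully corrective algorithm) Given $A$, an objective $f$, a number $\theta\in(0,1]$ and a nonempty index set $C_0$, this algorithm minimizes $f$ over $S$.

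\smallskip\upshape
\noindent01\quad Let $y_0$ minimize $f$ over $S(C_0)$, and set $i=0$.

\noindent02\quad Loop

\noindent03\qquad If $\nabla f(y_i)=0$, stop. Otherwise let $u_i=\nabla f(y_i)/\|\nabla f(y_i)\|$.

\noindent04\qquad Let $\gamma_i=u_i^Ty_i-h(u_i)$. If $\gamma_i=0$, stop.

\noindent05\qquad Choose $j_i$ such that $u_i^T(y_i-a_{j_i})\ge\theta\gamma_i$, and let $C_{i+1}=C_i\cup\{j_i\}$.

\noindent06\qquad \textbf{(Distance reduction)} Let $y_{i+1}$ minimize $f$ over $S(C_{i+1})$.

\noindent07\qquad $i\leftarrow i+1$.

\noindent08\quad End loop
\end{algorithm}

Both stopping tests certify that $y_i$ minimizes $f$ over $S$. The number of iterations is the number of times line 5 is executed.

\begin{rem}
(The von Neumann case) Take $f=\frac12\|\cdot\|^2$ and $\theta=1$. Then $\kappa=1$, line 5 picks a column minimizing $y_i^Ta_j$, and $y_{i+1}=P_{S(C_{i+1})}(0)$. This is the algorithm of \cite[Theorem 3.3]{Pan14} for the system \eqref{eq:pair}, started from a set of columns. We call it the \emph{fully corrective von Neumann algorithm}. When it stops, either $y_i=0$, or $A^Ty_i\ge\|y_i\|^2\mathbf 1>0$.
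\end{rem}

We measure progress in two ways:
\[
e_i:=f(y_i)-\min_{\R^m}f\quad\text{and}\quad\Delta_i:=f(y_i)-\min_Sf.
\]
Both sequences are nonincreasing, and $e_i-\Delta_i$ is a nonnegative constant.

\begin{defn}
(H\"older sequence) A finite sequence of unit vectors $\{u_i\}_i$ is a \emph{H\"older sequence of duration $\Lambda$} if there are times $\tau_i\in[0,\Lambda]$ such that $\|u_i-u_k\|^2\le|\tau_i-\tau_k|$ for all $i$ and $k$.
\end{defn}

\begin{prop}\label{prop:facts}
(Facts about Algorithm \ref{alg}) Suppose Algorithm \ref{alg} performs at least $T\ge1$ iterations.
\begin{enumerate}
\item The indices $j_0,\dots,j_{T-1}$ are distinct and lie outside $C_0$. In particular, $T<n$.
\item The directions $u_0,\dots,u_{T-1}$ form a H\"older sequence of duration $2\kappa\ln(e_0/e_{T-1})$.
\item If $S$ lies in a ball of radius $R$, then for $i<T$,
\[
\Delta_{i+1}\le\Big(1-\min\Big\{\frac\theta2,\frac{\theta^2\gamma_i^2}{4\kappa R^2}\Big\}\Big)\Delta_i.
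\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $g_i=\nabla f(y_i)$. Strong convexity gives $\|g_i\|^2\ge2\mu e_i$. The optimality of $y_k$ gives
\begin{equation}\label{eq:opt}
g_k^T(y-y_k)\ge0\quad\text{for all }y\in S(C_k).
\end{equation}
Hence $j_k\notin C_k$, which proves (1).

For (2), let $i\le k<T$. A convex function with $L$-Lipschitz gradient satisfies
\[
f(y_i)\ge f(y_k)+g_k^T(y_i-y_k)+\tfrac1{2L}\|g_i-g_k\|^2
\]
\cite[Theorem 2.1.5]{Nes04}. Since $y_i\in S(C_k)$, \eqref{eq:opt} gives $\|g_i-g_k\|^2\le2L(e_i-e_k)$. We also have
\[
\|g_i-g_k\|^2=(\|g_i\|-\|g_k\|)^2+\|g_i\|\|g_k\|\|u_i-u_k\|^2.
\]
With $t=\ln(e_i/e_k)$, it follows that
\[
\|u_i-u_k\|^2\le\kappa\,\frac{e_i-e_k}{\sqrt{e_ie_k}}=2\kappa\sinh(t/2).
\]
This is at most $2\kappa t$ if $t\le2$. If $t>2$, then $\|u_i-u_k\|^2\le4\le2\kappa t$. So the times $\tau_i=2\kappa\ln(e_0/e_i)$ prove (2).

For (3), move from $y_i$ towards $a_{j_i}$ with step $t\in[0,1]$. This gives
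\[
\Delta_{i+1}\le\Delta_i-t\theta\gamma_i\|g_i\|+2LR^2t^2.
\]
If $t^*:=\theta\gamma_i\|g_i\|/(4LR^2)$ is at most $1$, take $t=t^*$ and use $\|g_i\|^2\ge2\mu\Delta_i$. Otherwise take $t=1$. The decrease is then at least $\theta\gamma_i\|g_i\|/2$, and $\gamma_i\|g_i\|\ge\Delta_i$ by convexity.
\end{proof}

\section{Analysis of Algorithm \ref{alg}}

In this section, we prove linear convergence under Assumption \ref{ass}. We fix the parameters
\begin{gather*}
R:=1+\sigma(\sqrt m+\sqrt{6\ell}),\qquad B:=6\sqrt\ell,\qquad \eta:=\frac{\sigma}{22B},\\
p:=\lceil2\log_2(R/\eta)\rceil,\qquad N:=2^p,\qquad K:=3\ln(8n^2)+12(p+1)^2B^2R^2/\eta^2.
\end{gather*}
Since $M\ge2m\ge4$, we have $R/\sigma\le2M$. Hence $N\le2(44BM)^2$, and
\begin{equation}\label{eq:N}
8nN\le4^{10}M^4\le M^{18}=e^{B^2/2}.
\end{equation}
Also $p=O(\ell)$ and $R^2/\sigma^2=O(m+\sigma^{-2}+\ell)$, so
\begin{equation}\label{eq:K}
4R^2/\eta^2\le K=O\big((m+\sigma^{-2})\,\ell^5\big).
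\end{equation}

Let $\mathcal E_0$ be the event that $\|a_j-\bar a_j\|\le\sigma(\sqrt m+\sqrt{6\ell})$ for all $j$. The norm of a standard Gaussian vector exceeds $\sqrt m+t$ with probability at most $e^{-t^2/2}$. So $\mathcal E_0$ fails with probability at most $nM^{-3}\le1/(8n^2)$. On $\mathcal E_0$ we have $\|a_j-c\|\le R$ for all $j$.

We say that a unit vector $u$ \emph{nearly exposes} the column $a_j$ if $u^Ta_j\le h(u)+\eta$. The following theorem makes no reference to an algorithm. It is proved in Subsection \ref{sub:count}.

\begin{thm}\label{thm:count}
(H\"older sequences expose few columns) Under Assumption \ref{ass}, there is an event $\mathcal E\subset\mathcal E_0$ of probability at least $1-n^{-2}$ on which the following holds. For every $\Lambda\ge0$ and every H\"older sequence of duration $\Lambda$, at most $K(1+\Lambda)$ columns are nearly exposed by some member of the sequence.
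\end{thm}

Since the sequence may depend on $A$ in any way, we obtain our first main result.

\begin{thm}\label{thm:linear}
(Linear convergence for all objectives) Under Assumption \ref{ass}, the following holds on the event $\mathcal E$. For every objective $f$, every $\theta\in(0,1]$, every $C_0$ and all choices in line 5, each iterate $y_T$ of Algorithm \ref{alg} satisfies
\[
f(y_T)-\min_Sf\le2\exp\Big(-\frac{\theta^2T}{3\kappa K}\Big)\Big(f(y_0)-\min_Sf\Big),
\]
where $K=O((m+\sigma^{-2})\ell^5)$.
\end{thm}

\begin{proof}
We may assume that $T\ge1$ and $\Delta_T>0$. Let $t=\ln(\Delta_0/\Delta_T)$. We split the iterations $i<T$ into two kinds.

\textbf{Case 1: $\gamma_i\le\eta$.} Here $u_i^Ta_{j_i}\le u_i^Ty_i\le h(u_i)+\eta$, so $u_i$ nearly exposes $a_{j_i}$. Note that $e_0/e_{T-1}\le\Delta_0/\Delta_{T-1}\le e^t$. By Proposition \ref{prop:facts}(1),(2) and Theorem \ref{thm:count}, there are at most $K(1+2\kappa t)$ such iterations.

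\textbf{Case 2: $\gamma_i>\eta$.} By Proposition \ref{prop:facts}(3) and \eqref{eq:K}, we have $\ln(\Delta_i/\Delta_{i+1})\ge\theta^2/(\kappa K)$. So there are at most $\kappa Kt/\theta^2$ such iterations.

Together, $T\le K+3\kappa Kt/\theta^2$. Hence $t\ge\theta^2T/(3\kappa K)-1/3$, and the result follows because $e^{1/3}<2$.
\end{proof}

For the system \eqref{eq:pair} it is customary to scale the columns to unit length first. The same event covers this variant.

\begin{cor}
(Normalized columns) Suppose Assumption \ref{ass} holds with $c=0$, and that $\mathcal E$ occurs. Run the fully corrective von Neumann algorithm on the columns $a_j/\|a_j\|$. If $\epsilon\in(0,1)$ and the integer $T$ exceeds $K(1+6\ln(1/\epsilon))$, then some $y_i$ with $i\le T$ satisfies $A^Ty_i>0$ or $\|y_i\|\le\epsilon$.
\end{cor}

\begin{proof}
Suppose not. Then $T$ iterations are performed, and each has $u_i^Ta_{j_i}\le0$. Let $\gamma_i$ refer to the normalized columns, and $h$ to the original ones. If $\gamma_i\le\eta/R$, then $h(u_i)\ge-\eta$, so $u_i$ nearly exposes $a_{j_i}$. As in Case 1 above, this happens at most $K(1+4\ln(1/\epsilon))$ times.

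If $\gamma_i>\eta/R$, the step $\|y_i\|\gamma_i/4$ towards the new column gives
\[
\|y_{i+1}\|^2\le(1-\gamma_i^2/4)\|y_i\|^2\le(1-1/K)\|y_i\|^2.
\]
This happens at most $2K\ln(1/\epsilon)$ times. The two counts add up to less than $T$, a contradiction.
\end{proof}

\subsection{Counting the nearly exposed columns}\label{sub:count}

The columns exposed by a sequence of directions lie on the boundary of a polyhedron that contains all the columns. For a fixed polyhedron, a Gaussian point is about as likely to fall just outside as just inside. It is therefore exponentially unlikely that many columns fall just inside while none falls outside. The next lemma makes the first of these statements precise. It is a variant of Nazarov's argument for the Gaussian perimeter of a polyhedron \cite{Naz03,KOS08}.

\begin{lem}\label{lem:shell}
(Shell of a polyhedron) Let $\phi(x)=\min_{1\le k\le N}(v_k^Tx-b_k)$, where the $v_k$ are unit vectors. Let $a$ be Gaussian with covariance $\sigma^2I$, and let $w=\sigma/(2B)$. Then
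\[
\Pr[0\le\phi(a)<w]\le2\Pr[\phi(a)<0]+Ne^{-B^2/2}.
\]
\end{lem}

\begin{proof}
Let $k(x)$ be the smallest index attaining the minimum in $\phi(x)$, and let $\Psi(x)=x-wv_{k(x)}$. Passing from $x$ to $\Psi(x)$ lowers the term of index $k(x)$ by $w$, and lowers no term by more. So $\phi(\Psi(x))=\phi(x)-w$ and $k(\Psi(x))=k(x)$. Thus $\Psi$ is injective. It also preserves volume, being a translation on each set $\{x:k(x)=k\}$.

Let $\bar a$ be the mean of $a$, and let
\[
F=\{x:0\le\phi(x)<w,\ v_k^T(\bar a-x)\le B\sigma\text{ for all }k\}.
\]
For $x\in F$, the density of $a$ at $\Psi(x)$ divided by its density at $x$ is
\[
\exp\Big(-\frac{2w\,v_{k(x)}^T(\bar a-x)+w^2}{2\sigma^2}\Big)\ge e^{-5/8}>\frac12.
\]
Since $\phi<0$ on $\Psi(F)$, we get $\Pr[a\in F]\le2\Pr[\phi(a)<0]$. Finally, each inequality $v_k^T(\bar a-a)\le B\sigma$ fails with probability at most $e^{-B^2/2}$.
\end{proof}

To pass from one polyhedron to all those coming from H\"older sequences, we average over a random polyhedron. This follows the PAC-Bayesian proof of margin bounds for a single halfspace \cite{LST02}. Here the facets are generated along a dyadic tree, so that a whole H\"older sequence costs only a polylogarithmic factor more than one direction.

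\begin{proof}[Proof of Theorem \ref{thm:count}]
Near exposure is unchanged when all columns are translated, so we assume $c=0$. The interval $[0,\Lambda]$ is covered by $\lfloor\Lambda\rfloor+1$ intervals of length $1$. It therefore suffices to prove the bound $K$ for sequences of duration $1$.

\textbf{Step 1: The event $\mathcal E$.}
For $0\le k\le p$, partition $[0,1]$ into the $2^k$ dyadic intervals of level $k$. These intervals form a binary tree, whose leaves are the $N$ intervals of level $p$. Let $\xi=(\xi_I)_I$ assign a vector of $\R^{m+1}$ to every interval of the tree. For a leaf $I$, define $v_I(\xi)\in\R^m$ and $b_I(\xi)\in\R$ by
\[
(v_I(\xi),b_I(\xi))=\sum_{I'\supseteq I}\xi_{I'}.
\]
When no $v_I(\xi)$ is zero, let
\[
\phi_\xi(x)=\min_{\text{leaves }I}\frac{v_I(\xi)^Tx-R\,b_I(\xi)+\eta}{\|v_I(\xi)\|}.
\]
Let $\pi$ be the centered Gaussian law on the space of all $\xi$ whose coordinates are independent with variance
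\[
s^2:=\frac{\eta^2}{2(p+1)R^2B^2}.
\]
With $w=\sigma/(2B)=11\eta$, let $\chi(t)$ equal $0$ for $t<0$, equal $3/2$ for $0\le t<w$, and equal $1$ for $t\ge w$. Define
\[
Z:=\int\prod_{j=1}^n\chi\big(\phi_\xi(a_j)\big)\,d\pi(\xi).
\]
For fixed $\xi$, Lemma \ref{lem:shell} and \eqref{eq:N} give
\[
\E\,\chi(\phi_\xi(a_j))=1-\Pr[\phi_\xi(a_j)<0]+\tfrac12\Pr[0\le\phi_\xi(a_j)<w]\le1+\frac1{16n}.
\]
The columns are independent, so $\E Z\le2$. Let $\mathcal E=\mathcal E_0\cap\{Z\le4n^2\}$. By Markov's inequality, $\mathcal E$ has probability at least $1-n^{-2}$.

From now on, fix a matrix $A$ in $\mathcal E$ and a H\"older sequence $\{u_i\}_i$ with times $\tau_i\in[0,1]$. Let $\nu$ be the number of columns that it nearly exposes.

\textbf{Step 2: Encoding the sequence.}
Call an interval \emph{occupied} if it contains some $\tau_i$. For each occupied $I$, let $u_I$ be a member of the sequence whose time lies in $I$, and let $z_I=(u_I,h(u_I)/R)$. Define $\xi^*$ as follows. At the root, $\xi^*_I=z_I$. At an occupied interval $I$ with parent $I'$, $\xi^*_I=z_I-z_{I'}$. At all other intervals, $\xi_I^*=0$.

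The sums telescope. So for each leaf $I$, the pair $(v_I(\xi^*),b_I(\xi^*))$ equals $z_{I'}$, where $I'$ is the smallest occupied interval containing $I$.

The function $h$ is $R$-Lipschitz and $h(0)=0$. Hence $\|\xi^*_I\|^2\le2$ at the root. At an occupied interval of level $k\ge1$ with parent $I'$, we have $\|\xi_I^*\|^2\le2\|u_I-u_{I'}\|^2\le4\cdot2^{-k}$. Summing over the levels gives
\begin{equation}\label{eq:energy}
\|\xi^*\|^2\le4(p+1).
\end{equation}

\textbf{Step 3: Perturbing the encoding.}
Let $G$ be the set of all $\zeta$ such that, for every leaf $I$ and every $j$,
\[
|v_I(\zeta)^Ta_j-R\,b_I(\zeta)|\le\eta\quad\text{and}\quad|v_I(\zeta)^Tv_I(\xi^*)|\le\tfrac12.
\]
Under $\pi$, these linear forms in $\zeta$ have standard deviations at most $\eta/B$ and $1/(2B)$ respectively. By \eqref{eq:N},
\[
\pi(G)\ge1-2(n+1)Ne^{-B^2/2}\ge\tfrac12.
\]
Since $G=-G$,
\begin{equation}\label{eq:shift}
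\pi(\xi^*+G)=e^{-\|\xi^*\|^2/(2s^2)}\int_G\cosh\big(\zeta^T\xi^*/s^2\big)\,d\pi(\zeta)\ge\tfrac12e^{-\|\xi^*\|^2/(2s^2)}.
\end{equation}

Take $\xi\in\xi^*+G$. Each $v_I(\xi^*)$ is a unit vector, so every denominator in $\phi_\xi$ is at least $\frac12$. Every numerator in $\phi_\xi(a_j)$ is at least $u^Ta_j-h(u)$ for some $u$. Thus $\phi_\xi(a_j)\ge0$ for all $j$.

Now suppose $u_i$ nearly exposes $a_j$, and let $I$ be the leaf containing $\tau_i$. Then $\|u_i-u_I\|\le2^{-p/2}\le\eta/R$, so $u_I^Ta_j-h(u_I)\le3\eta$. The numerator for this leaf is at most $5\eta$, and so $\phi_\xi(a_j)\le10\eta<w$.

The integrand in $Z$ is therefore at least $(3/2)^\nu$ on $\xi^*+G$. By \eqref{eq:energy} and \eqref{eq:shift},
\[
4n^2\ge Z\ge\tfrac12\,(3/2)^\nu\exp\big(-4(p+1)^2B^2R^2/\eta^2\big).
\]
As $\ln(3/2)>1/3$, this gives $\nu\le K$.
\end{proof}

\section{More on Algorithm \ref{alg}: finite convergence}

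In this section, we bound the number of iterations until the algorithm stops with the exact minimizer. The objective must now be fixed before the noise is drawn.

\begin{thm}\label{thm:finite}
(Finite convergence) Suppose Assumption \ref{ass} holds, and that $f$ and $C_0$ do not depend on $A$. Run Algorithm \ref{alg} with $\theta=1$, breaking ties by the smallest index. Then the number of iterations until it stops is
\[
O\big(\kappa\,(m+\sigma^{-2})\,\ell^5\,(\ell\ln^2m+\ln\kappa)\big),
\]
both with probability at least $1-2n^{-2}$ and in expectation. In particular, the fully corrective von Neumann algorithm finds $P_S(0)$, and an exact solution of \eqref{eq:sep} or \eqref{eq:hull}, in $O((m+\sigma^{-2})\ell^8)$ expected iterations.
\end{thm}

Since $c$ is arbitrary in Assumption \ref{ass}, we may translate so that $f$ attains its minimum over $\R^m$ at $0$. Let $\delta_i:=d(0,S(C_i))$. Then
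\begin{equation}\label{eq:e-delta}
\tfrac\mu2\delta_i^2\le e_i\le\tfrac L2\delta_i^2.
\end{equation}
We need a lower bound on the last nonzero $\delta_i$. A union bound over all sets of $m$ columns gives only $e^{-O(m\ell)}$, which would cost an extra factor of $m$ in the theorem. The next result is much stronger, because it uses the fact that the columns arrive one at a time.

\begin{prop}\label{prop:miss}
(No near misses) In the setting of Theorem \ref{thm:finite}, the following holds on $\mathcal E_0$, apart from an event of probability at most $n^{-2}$. Every $k$ with $\delta_k>0$ satisfies $\ln(\delta_0/\delta_k)=O(\ell\ln^2m)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $T\ge1$ be the number of iterations. Since $\theta=1$, we have $u_i^Ta_{j_i}=h(u_i)$ for all $i<T$. On $\mathcal E$, Proposition \ref{prop:facts} and Theorem \ref{thm:count} give
\[
T\le K\big(1+2\kappa\ln(e_0/e_{T-1})\big).
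\]
Here $e_{T-1}>0$. By \eqref{eq:e-delta}, $\delta_{T-1}>0$ and $\ln(e_0/e_{T-1})\le\ln\kappa+2\ln(\delta_0/\delta_{T-1})$. Proposition \ref{prop:miss} now gives the bound with probability at least $1-2n^{-2}$. Since $T<n$ always, the remaining event adds at most $1$ to the expectation.
\end{proof}

\subsection{The size of a random cap}

We will follow the set of directions that have nonnegative inner product with all stored columns. The plan is to show that a large drop in $\delta_i$ halves the logarithmic size of this set. We measure size by simplices of maximal volume, as in the construction of barycentric spanners \cite{AK08}.

For a nonempty compact set $U\subset\B$ and $\beta>0$, let
\[
\Gamma_\beta(U):=\max\big\{\beta^{-r}\vol([v_1,\dots,v_r]):0\le r\le m,\ v_1,\dots,v_r\in U\big\}.
\]
This number is at least $1$. It is nondecreasing in $U$ and nonincreasing in $\beta$. We call a maximizing matrix with the fewest columns a \emph{$\beta$-basis} of $U$.

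\begin{lem}\label{lem:basis}
(Properties of a $\beta$-basis) Let $V$ be a $\beta$-basis of $U$ with $r$ columns, and let $W$ be their span.
\begin{enumerate}
\item $d(u,W)\le\beta$ for all $u\in U$.
\item For all $u\in U$, $P_W(u)=V\alpha$ for some $\alpha$ with $\|\alpha\|_\infty\le1$.
\item $\|V\alpha\|\ge\beta\|\alpha\|_\infty$ for all $\alpha\in\R^r$.
\item $\Gamma_{\beta/t}(U)\ge t^r\,\Gamma_\beta(U)$ for all $t\ge1$.
\item If $\beta<1$ and $U$ contains a unit vector, then $r\ge1$ and $\beta^{-1}\le\Gamma_\beta(U)\le\beta^{-m}$.
\end{enumerate}
\end{lem}

\begin{proof}
Appending $u$ to $V$ multiplies $\vol(V)$ by $d(u,W)$, which gives (1). Replacing the $k$th column by $u$ multiplies it by at least $|\alpha_k|$, which gives (2). Deleting a column divides it by the distance from that column to the span of the others. This distance is therefore at least $\beta$, which gives (3). Parts (4) and (5) follow directly from the definition.
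\end{proof}

The next lemma says that a random halfspace that barely meets a convex set cuts off a part of at most about the square root of its size. Estimates of this kind are familiar from cap coverings \cite{BL88}. Our proof uses Minty's parametrization of monotone sets \cite{Min62}.

\begin{lem}\label{lem:cap}
(Random caps are small) Let $U'\subset U\subset\B$ be compact convex sets with $0\in U'$, and suppose $U$ has a $\beta$-basis with $r\ge1$ columns. Write $U'_x=\{u\in U':u^Tx\ge0\}$. For $t>0$, let
\[
X=\Big\{x\in\B:\max_{u\in U'}u^Tx\le12m\beta\ \text{ and }\ \Gamma_{2m\beta}(U'_x)\ge t\Big\}.
\]
If $a$ is Gaussian with covariance $\sigma_1^2I$, then
\[
\Pr[a\in X]\le\big(26m^{3/2}/\sigma_1\big)^r\,\Gamma_\beta(U)^{1/2}/t.
\]
\end{lem}

\begin{proof}
Let $V$ be a $\beta$-basis of $U$ with span $W$, and write $\Gamma=\Gamma_\beta(U)$. For $x\in X$, let
\[
D_x=P_W(U'_x)+\beta(\B\cap W).
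\]

\textbf{Claim 1: The $r$-dimensional volume of $D_x$ is at least $t\beta^rm^{-r/2}$.}

Let $V'$ be a $2m\beta$-basis of $U'_x$, with $q$ columns. By parts (1) and (3) of Lemma \ref{lem:basis},
\[
\|V'\alpha-P_WV'\alpha\|\le m\beta\|\alpha\|_\infty\le\tfrac12\|V'\alpha\|\quad\text{for all }\alpha\in\R^q.
\]
Hence $q\le r$ and $\vol(P_WV')\ge2^{-q}\vol(V')\ge t(m\beta)^q$. The simplex spanned by $0$ and the columns of $P_WV'$ lies in $P_W(U'_x)$. Its $q$-dimensional volume is at least $t(m\beta)^q/q!\ge t\beta^q$. The set $D_x$ contains the sum of this simplex and an orthogonal cube of dimension $r-q$ and side $\beta/\sqrt m$. This proves the claim.

\textbf{Claim 2: If $x,x'\in X$, $v\in D_x$ and $v'\in D_{x'}$, then $(x-x')^T(v-v')\ge-28m\beta$.}

The point $v$ is within $2\beta$ of $U'_x$. So $x^Tv\ge-2\beta$ and $x'^Tv\le12m\beta+2\beta$, which gives $(x-x')^Tv\ge-14m\beta$. In the same way, $(x'-x)^Tv'\ge-14m\beta$. Adding the two proves the claim.

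Identify $W$ with $\R^r$, so that $V$ is an invertible square matrix, and let $H=(VV^T)^{1/2}$. Then $\det H=\beta^r\Gamma$ and $\|H^{-1}v\|=\|V^{-1}v\|$. For $x\in X$, let
\[
E_x=P_W(x)+H^{-1}D_x.
\]
By Lemma \ref{lem:basis}(2),(3), we have $\|V^{-1}v\|_\infty\le2$ for $v\in D_x$. So all the sets $E_x$ lie in the ball of radius $3\sqrt m$, and hence in one cube of side $6\sqrt m$. By Claim 1, each has volume at least $tm^{-r/2}/\Gamma$. A pairwise disjoint family of them thus has at most $(6m)^r\Gamma/t$ members. Fix a maximal such family.

For any $x\in X$, the set $E_x$ meets some member $E_{x'}$ of the family. With $z=P_W(x-x')$, this means that $v-v'=-Hz$ for some $v\in D_x$ and $v'\in D_{x'}$. Claim 2 then gives $z^THz\le28m\beta$. So $P_W(X)$ is covered by at most $(6m)^r\Gamma/t$ translates of the ellipsoid $\{z:z^THz\le28m\beta\}$. The volume of this ellipsoid is at most
\[
2^r(28m\beta)^{r/2}(\det H)^{-1/2}=(112m)^{r/2}\,\Gamma^{-1/2}.
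\]
The density of $P_W(a)$ is at most $(2\pi\sigma_1^2)^{-r/2}$. Multiplying these three bounds proves the lemma, since $6\sqrt{112/(2\pi)}<26$.
\end{proof}

\subsection{Ruling out near misses}

\begin{proof}[Proof of Proposition \ref{prop:miss}]
If $\|c\|>2R$, then on $\mathcal E_0$ we have $\delta_0/\delta_k\le(\|c\|+R)/(\|c\|-R)\le3$, and we are done. Otherwise, rescale $\R^m$, together with the argument of $f$, by the factor $1/(3R)$. This changes neither the sets $C_i$ nor the ratios $\delta_0/\delta_k$. Now $\|a_j\|\le1$ on $\mathcal E_0$, and the noise has standard deviation $\sigma_1=\sigma/(3R)\ge1/(6M)$.

For an index set $C$, let
\[
U(C)=\{u\in\B:u^Ta_j\ge0\text{ for all }j\in C\},\qquad U_i=U(C_i).
\]
If $\delta_i>0$, let $\hat u_i=P_{S(C_i)}(0)/\delta_i$. This unit vector satisfies $\hat u_i^Ty\ge\delta_i$ on $S(C_i)$, so it lies in $U_i$.

For $j\notin C_0$, let $C_i^{(j)}$ be the index set after $i$ iterations of the algorithm on the matrix with column $j$ deleted, whenever that run lasts so long. Deleting a column does not affect the run before that column is chosen. So
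\begin{equation}\label{eq:delete}
C_i^{(j)}\text{ depends only on the other columns, and }C_i^{(j)}=C_i\text{ if }j\notin C_i.
\end{equation}
The claims below are statements about matrices in $\mathcal E_0$. The probabilities in them are not conditioned on $\mathcal E_0$.

\textbf{Claim 1: If $\beta\le\frac12$ and $0<\delta_k\le\beta\delta_i$, then some $b\in S(C_k\setminus C_i)$ satisfies $u^Tb\le4\beta$ for all $u\in U_i$.}

Write $y=P_{S(C_k)}(0)$ as $\lambda b+(1-\lambda)b_0$, with $\lambda\in[0,1]$, $b\in S(C_k\setminus C_i)$ and $b_0\in S(C_i)$. Then
\[
\delta_i/2\ge\hat u_i^Ty\ge(1-\lambda)\delta_i-\lambda\ge\delta_i-2\lambda,
\]
so $\lambda\ge\delta_i/4$. For $u\in U_i$, we have $\lambda u^Tb\le u^Ty\le\beta\delta_i$. The claim follows.

\textbf{Claim 2: Apart from an event of probability at most $3M^{-6}$, no $i$ satisfies $0<\delta_{i+1}\le M^{-10}\delta_i$.}

Suppose $i$ does. Let $j=j_i$ and $\epsilon=4M^{-10}$, and let $F$ be the cone generated by the vectors $-a_{j'}$ with $j'\in C_i$. The set $U_i$ is the polar cone of $F$ intersected with $\B$, so $d(x,F)=\max_{u\in U_i}u^Tx$. Claim 1 gives $d(a_j,F)\le\epsilon$. Also $d(a_j,F)\ge\hat u_{i+1}^Ta_j>0$.

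Adding a coordinate segment of length $2\epsilon$ to a convex set lengthens each of its sections in that direction by at most $2\epsilon$. This raises its Gaussian measure by at most $\epsilon/\sigma_1$. Doing so for all $m$ coordinates shows that, for a fixed closed convex set $F$,
\[
\Pr[0<d(a_j,F)\le\epsilon]\le m\epsilon/\sigma_1\le12M^{-8}.
\]
By \eqref{eq:delete}, we may define $F$ through $C_i^{(j)}$ and condition on the columns other than $a_j$. A union bound over the at most $n^2\le M^2/4$ pairs $(i,j)$ proves the claim.

\textbf{Claim 3: Fix $\beta\le\frac12$. Apart from an event of probability at most $M^{-7}$, all $i$ and $k$ with $0<\delta_k\le\beta\delta_i$ satisfy}
\begin{equation}\label{eq:halve}
\Gamma_{M\beta}(U_k)\le\Gamma_{\beta/M^{32}}(U_i)^{1/2}.
\end{equation}

We first define the exceptional event. Fix $i$ and $j\notin C_0$, and condition on the columns other than $a_j$. Suppose that $U=U(C_i^{(j)})$ is defined and contains a unit vector. Let $r\ge1$ be the number of columns of a $\beta$-basis of $U$. For each set $J$ of at most $r$ indices different from $j$, apply Lemma \ref{lem:cap} with
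\[
U'=U(C_i^{(j)}\cup J)\quad\text{and}\quad t=M^{16r}\,\Gamma_\beta(U)^{1/2}.
\]
There are at most $n^r$ sets $J$, and $26m^{3/2}/\sigma_1\le M^6$. So $a_j$ lies in one of the resulting sets $X$ with probability at most $n^rM^{-10r}\le M^{-9}$. The exceptional event is that this happens for some pair $(i,j)$. Its probability is at most $M^{-7}$.

Now suppose it does not occur, and let $0<\delta_k\le\beta\delta_i$. Let $W$ be the span of a $\beta$-basis of $U_i$, with $r=\dim W$, and take $b$ from Claim 1. By Carath\'eodory's theorem in $W$, there is a convex combination $b'$ of at most $r+1$ columns indexed in $C_k\setminus C_i$ such that $P_W(b')=P_W(b)$. By Lemma \ref{lem:basis}(1),
\[
u^Tb'\le u^Tb+\beta\|b'-b\|\le6\beta\quad\text{for all }u\in U_i.
\]
Let $j$ be an index of largest weight in $b'$, and let $J$ consist of the other indices in $b'$. The weight of $j$ is at least $1/(2m)$. Hence $u^Ta_j\le12m\beta$ for all $u\in U':=U(C_i\cup J)$.

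Moreover, $U_k\subset U'_{a_j}$, and $C_i=C_i^{(j)}$ by \eqref{eq:delete}. Since $a_j$ is not in the corresponding set $X$, and $2m\le M$, we get
\[
\Gamma_{M\beta}(U_k)\le\Gamma_{2m\beta}(U'_{a_j})<\big(M^{32r}\,\Gamma_\beta(U_i)\big)^{1/2}.
\]
Lemma \ref{lem:basis}(4) turns this into \eqref{eq:halve}.

\textbf{Combining the claims.}
Let $\bar s=2\lceil\log_2m\rceil+2$, so that $2^{\bar s}>m(\bar s+1)$. Define
\[
\alpha_s=M^{-33(\bar s+1-s)}\quad(0\le s\le\bar s),\qquad\beta_s=M^{32}\alpha_s=\alpha_{s+1}/M\quad(0\le s<\bar s).
\]
Exclude the event of Claim 2, and the event of Claim 3 for each $\beta_s$. Since $\bar s\le2M$, their total probability is at most $5M^{-6}\le n^{-2}$.

Suppose that $0<\delta_k<\alpha_0^{\bar s}\delta_0$ for some $k$. Let $i_0=0$, and let $i_{s+1}$ be the first index $i$ with $\delta_i\le\beta_s\delta_{i_s}$. We check by induction that $i_s\le k$ and $\delta_{i_s}\ge\alpha_0^s\delta_0$ for all $s\le\bar s$. If this holds for some $s<\bar s$, then $\delta_k<\beta_s\delta_{i_s}$, so $i_{s+1}$ exists and $i_s<i_{s+1}\le k$. In particular $\delta_{i_{s+1}}>0$. By Claim 2 and the minimality of $i_{s+1}$,
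\[
\delta_{i_{s+1}}\ge M^{-10}\beta_s\delta_{i_s}\ge\alpha_0\delta_{i_s},
\]
which completes the induction.

Claim 3 now gives $\Gamma_{\alpha_{s+1}}(U_{i_{s+1}})\le\Gamma_{\alpha_s}(U_{i_s})^{1/2}$ for each $s<\bar s$. By Lemma \ref{lem:basis}(5),
\[
33\ell\le\ln\Gamma_{\alpha_{\bar s}}(U_{i_{\bar s}})\le2^{-\bar s}\ln\Gamma_{\alpha_0}(U_0)\le2^{-\bar s}m(\bar s+1)\cdot33\ell<33\ell.
\]
This is a contradiction. So every $\delta_k>0$ satisfies $\ln(\delta_0/\delta_k)\le33\bar s(\bar s+1)\ell$.
\end{proof}

\section{Lower bounds}

In this section, we examine the two terms of $m+\sigma^{-2}$. Throughout, $f=\frac12\|\cdot\|^2$.

\subsection{The term $m$}

The following standard argument applies to every method that adds one column per iteration.

\begin{prop}\label{prop:lower-m}
(The dimension is needed) Suppose Assumption \ref{ass} holds and $|C_0|=1$.
\begin{enumerate}
\item With probability at least $1-n^{-3}$, all iterates with $i+1\le m/2$ satisfy $\|y_i\|>\sigma n^{-3}$.
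\item If all the means are zero and $n\ge2m$, then $0\in S$ with probability at least $\frac12$, and the expected number of iterations of Algorithm \ref{alg} is at least $m/2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. Suppose a convex combination of $k$ columns has norm at most $\sigma n^{-3}$. Then its heaviest column is within $\sigma n^{-2}$ of the span of the other $k-1$. That span has codimension at least $k+1$, so for given indices this has probability at most $n^{-2(k+1)}$. A union bound over at most $n^k$ choices proves (1).

For (2), Wendel's theorem \cite{Wen62} states that $\Pr[0\notin S]=2^{1-n}\sum_{k<m}\binom{n-1}k$, which is at most $\frac12$ when $n\ge2m$. Almost surely any $m$ columns are linearly independent. So if $0\in S$, the algorithm cannot stop before it has stored $m+1$ columns.
\end{proof}

\subsection{The term $\sigma^{-2}$}

When $\theta<1$, the dependence on $\sigma$ in Theorem \ref{thm:linear} cannot be improved, even at the price of a higher power of $m$.

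\begin{thm}\label{thm:lower-sigma}
(The noise term is needed when $\theta<1$) Fix $\theta<1$. Let $\sigma$ be small enough, and write $\lambda=\ln(1/\sigma)$. There are means satisfying Assumption \ref{ass}, with $m=O(\lambda)$ and $\ln n=O(\lambda^2)$, for which the following holds with probability at least $\frac12$. For some $C_0$ with $|C_0|=m$ and some admissible choices in line 5, Algorithm \ref{alg} has
\[
\Delta_i\ge\Delta_0/6>0\quad\text{for all }i\le\frac1{3\sigma^2\lambda^6}.
\]
\end{thm}

\begin{proof}
\textbf{Step 1: A binary counter.}
Let $d=\lfloor\log_2(\sigma^{-2}\lambda^{-6})\rfloor$, let $q$ be the least integer with $4^q\ge d2^d$, and let $m=d+q+2$. Write points of $\R^m$ as $w=(x_1,\dots,x_d,t,z_0,\dots,z_q)$, and identify a column $a$ with the linear form $w\mapsto w^Ta$. The $m$ \emph{base} columns are
\[
t,\qquad x_r+t\ \ (1\le r\le d),\qquad z_0-t-\sum_{r=1}^d2^{r-1-d}x_r,\qquad z_r-2z_{r-1}\ \ (1\le r\le q).
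\]
For $0\le k<2^d$, write $k=\sum_rk_r2^{r-1}$ in binary. For $k\ge1$, let $r(k)$ be the position of its lowest digit $1$, and add the column
\[
b_k:=x_{r(k)}+\sum_{r>r(k),\ k_r=0}x_r.
\]
(These forms come from the cover inequalities of a superincreasing knapsack \cite{LS92}.) Finally, add the zero column.

Let $w^k$ be the point with $x_r=k_r$, $t=1$, $z_0=2+k/2^d$ and $z_r=2z_{r-1}+1$. Every column is nonnegative at $w^k$, and every base column is at least $1$ there. If $b_{k'}$ vanishes at $w^k$, then $k$ has digit $0$ at position $r(k')$, and also at each higher position where $k'$ has digit $0$. This forces $k<k'$. Hence $b_1,\dots,b_k$ are at least $1$ at $w^k$. On the other hand, $b_{k+1}$ vanishes at $w^k$.

\textbf{Claim: $w^k$ is a nonnegative combination of those base columns, and those of $b_1,\dots,b_k$, that equal $1$ at $w^k$.}

Give the base column with leading term $z_r$ the multiplier $\omega_r=\sum_{r'\ge r}2^{r'-r}z_{r'}$. This matches the $z$ coordinates, and $\omega:=\omega_0/2^d\ge4^q/2^d\ge d$.

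If $k_r=1$, let $k'\le k$ be obtained from $k$ by setting the digits below position $r$ to zero. Give $b_{k'}$ the multiplier $\nu_r=1+\omega2^{r-1}$. If $k_r=0$, give $x_r+t$ the multiplier
\[
\nu_r=\omega2^{r-1}-\sum_{r'<r,\ k_{r'}=1}\nu_{r'},
\]
which lies between $\omega-d\ge0$ and $\omega2^{r-1}$. This matches the $x$ coordinates. The $t$ coordinate is matched by giving the column $t$ the multiplier $1+\omega2^d-\sum_{k_r=0}\nu_r>0$. All the columns used equal $1$ at $w^k$, so the claim holds.

The multipliers in the claim add up to $\|w^k\|^2$. It follows that $w^k/\|w^k\|^2$ is the projection of $0$ onto the hull of the base columns and $b_1,\dots,b_k$.

Divide all columns by $d$, so that they lie in $\B$, and call the results the \emph{ideal} columns. The projections become $\bar y_k=w^k/(d\|w^k\|^2)$. For $k<2^d-1$, the gap in line 4 at $\bar y_k$ is $\|\bar y_k\|$, and $b_{k+1}/d$ attains it. Since $2^{r+1}\le z_r\le2^{r+2}$ at every $w^k$, we have $\|w^k\|^2\le5\|w^0\|^2=O(d2^d)$. So, for an absolute constant $c_0>0$,
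\begin{equation}\label{eq:ideal}
\|\bar y_k\|^2\ge\|\bar y_0\|^2/5\quad\text{and}\quad\|\bar y_k\|\ge c_0\,\sigma\lambda^{3/2}.
\end{equation}

\textbf{Step 2: Adding the noise.}
Use each ideal column as the mean of $n_0$ columns. Call a column \emph{good} if it is within $\sigma^4$ of its mean. This has probability $e^{-O(\lambda^2)}$. For a suitable $n_0=e^{O(\lambda^2)}$, with probability at least $\frac12$ every ideal column has a good copy and $\mathcal E_0$ occurs. Then every column is within $O(\sigma\lambda)$ of its mean, and $d(0,S)\le\sigma^4$.

Let $C_0$ consist of good copies of the base columns. Let $C_k$ be obtained by adding good copies of the ideal columns coming from $b_1,\dots,b_k$. The set $S(C_k)$ is within Hausdorff distance $\sigma^4$ of the corresponding ideal hull. So $y_k=P_{S(C_k)}(0)$ satisfies
\[
\bar y_k^T(y_k-\bar y_k)\ge-\sigma^4\|\bar y_k\|\quad\text{and}\quad y_k^T(\bar y_k-y_k)\ge-\sigma^4\|y_k\|.
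\]
Adding these gives $\|y_k-\bar y_k\|\le2\sigma^2$. By \eqref{eq:ideal}, the directions of $y_k$ and $\bar y_k$ differ by $O(\sigma)$.

Each number $u_k^T(y_k-a_j)$ therefore differs from its ideal value by $O(\sigma\lambda)$. By \eqref{eq:ideal}, this error is $o(\|\bar y_k\|)$ as $\sigma\to0$, uniformly in $k$. So for small $\sigma$ the next good copy is admissible in line 5, and $y_0,\dots,y_{2^d-1}$ are the iterates of a run. Along it, $\Delta_k=(1+o(1))\|\bar y_k\|^2/2$. The theorem follows from \eqref{eq:ideal} and the choice of $d$.
\end{proof}

\section{Conclusion}

On Gaussian perturbed data, the fully corrective von Neumann algorithm solves \eqref{eq:pair} exactly in $m+\sigma^{-2}$ iterations, up to logarithmic factors. The same bound applies to the number of columns it adds. So when $\sigma\ge m^{-1/2}$ and the algorithm starts from one column, with high probability it never stores more than $m\,\ell^{O(1)}$ points. This agrees in form with the experiments of \cite{Pan14}, although those use uniform entries and are not covered by Assumption \ref{ass}.

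Two questions remain. Our proofs need the stored hulls to be nested, so they give no bound when columns are discarded or aggregated. We do not know whether a count nearly linear in $m$ survives in that case. Also, Theorem \ref{thm:lower-sigma} uses the freedom in line 5. We do not know the best dependence on $\sigma$ when $\theta=1$ and $\sigma$ is much smaller than $m^{-1/2}$.

\end{document}
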